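# The randomness needed to manipulate an inspection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert predicts, one period at a time, a process with $d\ge2$ possible outcomes, and an inspector applies a Borel test to the predictions and the outcomes. Shmaya showed that if the test accepts a true expert, then an ignorant expert can pass it by randomizing. I determine how much randomness this takes. Suppose that by period $n$ the expert may toss $b(n)$ fair coins, plus a constant number. If outcomes do not react to predictions, he can manipulate every such test if and only if $\sum_n2^{-b(n)}<\infty$. A single explicit test exposes him whenever the series diverges. If outcomes can react to predictions that are disclosed every $m$ periods, the critical rate is $\frac1m\log_2((d-1)m+1)$ tosses per period. He can then manipulate every such test if and only if his cumulative shortfall from this rate is bounded by the partial sums of a square-summable sequence.

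KEYWORDS. Forecasting, expert testing, bounded randomness, zero-sum games.

JEL CLASSIFICATION. C72, C73, D83.

## 1. Introduction

Outcomes $s_0,s_1,\dots$ from a finite set are revealed one after another. Before each is revealed, a forecaster announces a probability distribution for it. An inspector, who sees the announcements and the outcomes, wants to accept a forecaster who knows the law of the process and to reject one who knows nothing about it.

Whether she can do so depends on whether the forecaster randomizes. Simple tests fail every deterministic forecaster on some realization (Oakes 1985, Dawid 1985). A forecaster who randomizes can be calibrated on every realization (Foster and Vohra 1998). Extending theorems of Sandroni (2003) and Olszewski and Sandroni (2008) in this setting, Shmaya (2008) proved that he can pass any Borel test that accepts the truth. Private randomness is thus a substitute for knowledge. This paper asks how much of it the substitution requires.

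Shmaya's proof gives no bound. It produces a strategy in an infinite game, and that strategy may call for a new lottery in every period. I show that a little more than $\log_2n$ coin tosses in the first $n$ periods are enough for every Borel test. The exact condition on the number $b(n)$ of tosses is
$$\sum_n2^{-b(n)}<\infty .$$
For example, with two outcomes, the expert can spend only 48 tosses on the first million periods, while his probability of failure exceeds the level of the test by less than 0.01.

Necessity is the harder direction. I construct one Borel test that a true expert passes almost surely. Every forecaster for whom the series diverges fails it with probability one, on all realizations outside a meager set. Against such forecasters, one-period predictions give the inspector the protection that Olszewski and Sandroni (2009) obtain by demanding a complete theory in advance. The test knows nothing about the forecaster's seed or strategy. It reads part of the realization as instructions, which allow nature to attack a few of his possible seeds at a time at almost no cost to the attack on the others.

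These results take the realization to be independent of the tosses, as does the usual definition of manipulation. In Shmaya's game nature also sees past predictions. I solve the problem for that game as well, and for every variant in which predictions are disclosed once in $m$ periods. The number of tosses is then linear in time, and I find both the rate and the exact shortfall that can be tolerated. For daily forecasts of a binary event that are disclosed weekly, the rate is three tosses a week.

Section 2 states the main results, Theorems 1–3, and Section 3 relates them to earlier work. Section 4 collects the tools. Sections 5–7 contain the proofs. Section 8 shows that $\log_2n$ is also the critical Shannon entropy when arbitrary lotteries are allowed and nature does not react. Section 9 concludes.

## 2. Sufficient and insufficient budgets

Fix a set $S$ of $d\ge2$ outcomes, with $d$ finite. A *prediction* is an element of the simplex $\Delta(S)$, a *history* is a finite sequence of outcomes, and a *realization* is an element $s$ of $S^{\mathbb N}$, where $\mathbb N=\{0,1,\dots\}$. Write $s|_n=(s_0,\dots,s_{n-1})$. Logarithms are to base 2.

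**Definition 1.** A *prediction rule* $f$ assigns a prediction to every history. A *test* is a function $T:\Delta(S)^{\mathbb N}\times S^{\mathbb N}\to\{0,1\}$. The rule $f$ *passes $T$ over $s$* if $T(p,s)=1$ for $p_n=f(s|_n)$, and *fails* otherwise. The test has *level $\epsilon$* if
$$\mu_f(\{s: f\text{ fails }T\text{ over }s\})\le\epsilon$$
for every $f$, where $\mu_f$ is the law of the process whose conditional probabilities are given by $f$.

This is the model of Shmaya (2008). His theorem says that for every Borel test of level $\epsilon$ and every $\delta>0$, some distribution over prediction rules fails with probability at most $\epsilon+\delta$ over each realization. I restrict the way this distribution is generated.

**Definition 2.** A *budget* is a nondecreasing function $b:\mathbb N\to\mathbb N$. A *$b$-scheme* is a family of prediction rules $f_r$, indexed by $r\in\{0,1\}^{\mathbb N}$, such that at histories of length $n$ the rule $f_r$ depends only on the first $b(n)$ coordinates of $r$. The expert draws the *seed* $r$ by independent fair coin tosses and uses $f_r$.

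The definition covers an expert who decides adaptively when to toss, provided that he never exceeds $b(n)$ tosses by period $n$. His memory and computing power are unrestricted.

**Definition 3.** A budget $b$ is *sufficient* if for every $\epsilon\ge0$, every Borel test of level $\epsilon$, and every $\delta>0$, there are $c\in\mathbb N$ and a $(b+c)$-scheme that fails with probability at most $\epsilon+\delta$ over each realization.

**Theorem 1.** *Let $T$ be a Borel test of level $\epsilon$, and let $b$ be a budget with $\sum_n2^{-b(n)}<\infty$.*

*(i) For every $\delta>0$ there is a $b$-scheme whose probability of failure over each realization is at most*
$$\epsilon+\delta+(d-1)\sum_n2^{-b(n)} .$$

*(ii) If $\epsilon=0$, there is a $b$-scheme that passes with probability 1 over each realization.*

The converse does not require the coins to be fair. The *growth function* $K(n)$ of a set $\mathcal F$ of prediction rules is the number of distinct restrictions of members of $\mathcal F$ to the histories of length at most $n$.

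**Theorem 2.** *There is a Borel test $T^*$ of level 0 with the following properties. Let $\mathcal F$ be any nonempty set of prediction rules whose growth function is finite and satisfies $\sum_n1/K(n)=\infty$.*

*(i) There is a distribution $\mu$ over realizations under which each $f\in\mathcal F$ fails almost surely.*

*(ii) Every distribution concentrated on $\mathcal F$ fails with probability 1 over all realizations outside a meager set.*

*For each $\epsilon\in(0,1)$ there is also a test of level $\epsilon$ with these properties that rejects only at finite periods.*

The rules of a $(b+c)$-scheme form a set with $K(n)\le2^{b(n)+c}$. Applying the two theorems to $b+c$ gives the following characterization.

**Corollary.** *A budget $b$ is sufficient if and only if $\sum_n2^{-b(n)}<\infty$.*

Thus $\log n+2\log\log n$ tosses are sufficient, and $\log n+\log\log n$ tosses are not.

Now let nature see the predictions at the end of every $m$ periods.

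**Definition 4.** For $m\ge1$, *block* $j$ consists of the periods $jm,\dots,jm+m-1$. An *$m$-reaction rule* specifies the outcomes of each block as a function of the predictions made in the earlier blocks.

The case $m=1$ has the information structure of the Blackwell game in Shmaya's proof.

**Theorem 3.** *Let $m\ge1$ and let $b$ be a budget. Consider the condition that, for some sequence $\gamma$ with $\sum_i\gamma_i^2<\infty$,*
$$b(n)\ \ge\ \frac nm\log\big((d-1)m+1\big)-\sum_{i=0}^n\gamma_i\qquad\text{for every }n. \tag{1}$$

*(i) Suppose the condition holds, and let $\delta>0$. There is $c\in\mathbb N$ such that, for every $\epsilon$ and every Borel test of level $\epsilon$, some $(b+c)$-scheme fails with probability at most $\epsilon+\delta$ against each $m$-reaction rule.*

*(ii) Suppose the condition does not hold. There is a Borel test of level 0 such that, for every $c$, every $(b+c)$-scheme fails with probability 1 against some $m$-reaction rule.*

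*Remark 1.* A cumulative shortfall of $\sqrt n/(\log n)^a$ is allowed by (1) exactly when $a>1/2$. For sufficiency take $\gamma$ to be its increments. For necessity use Hardy's inequality: the running averages of a square-summable sequence are square-summable.

*Remark 2.* The test $T^*$ depends only on $S$. The test in Theorem 3(ii) depends also on $m$ and $b$.

## 3. Related literature

### 3.1 Pure and random manipulation

Lehrer (2001) passes a large class of calibration tests without randomizing. Vovk and Shafer (2005), Kakade and Foster (2008), and Foster and Hart (2021) show that, for the tests they study, it is enough to randomize among predictions that are very close to each other. Those results bound the size of the random perturbation. They do not save tosses, since a choice between two nearby predictions uses as much randomness as a choice between two distant ones.

Fortnow and Vohra (2009) and Hu and Shmaya (2013) obtain tests that resist experts with limited computational ability. Theorem 2 places no limit on computation. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) leave the expert unrestricted, but require him to announce the law of the whole process.

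### 3.2 Games with bounded randomness

In a finite zero-sum game, a nearly optimal strategy can be supported on a number of actions that is logarithmic in the number of the opponent's actions (Althöfer 1994, Lipton and Young 1994). For a test with a fixed horizon $n$, this gives a manipulation with $\log n+O(1)$ tosses. That manipulation depends on the horizon, and the argument does not cover verdicts reached at infinity. The Corollary shows that $\log n+O(1)$ is in fact insufficient over an infinite horizon.

Neyman and Okada (2000, 2009) and Gossner and Vieille (2002) study repeated games with average payoffs in which one player has limited randomness. The growth function is the measure used by Neyman and Okada (2009). For $m=1$, the rate $\log d$ in Theorem 3 is the one their results suggest, since it is the entropy of optimal play in matching pennies with $d$ actions. I know of no precedent for the rate when $m>1$ or for the criterion (1). The series $\sum_n2^{-b(n)}$ also governs a different problem, the redundancy of coding into algorithmically random sequences (Barmpalias and Lewis-Pye 2018).

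### 3.3 Methods

The tools in Section 4 are known. Lemma 1 is a version of a theorem of Vovk (2009), stated there for two outcomes, and my proof follows his. Lemma 2 is the minimax step of Vovk and Shafer (2005). Lemma 3 is the linear programming fact behind the theorems of Shapley and Snow (1950) and of Shapley and Folkman (see Starr 1969).

Section 5 balances seeds against each other in the spirit of Spencer (1977). Section 6 uses the majority argument of the halving algorithm (Littlestone 1988). Section 7 converts lotteries into tosses by the interval algorithm (Han and Hoshi 1997).

## 4. Capital processes and lotteries

Given numbers $\delta_n>0$, choose finite sets $D_n$ of strictly positive predictions such that every prediction is within $\ell^1$-distance $\delta_n$ of a member of $D_n$. A *transcript* of length $n$ is a sequence $t=(p_0,s_0,\dots,p_{n-1},s_{n-1})$ with $p_i\in D_i$. The empty transcript is $e$. The infinite transcripts form a compact metrizable space $\Omega$. Given a Borel test, let $R\subseteq\Omega$ be the Borel set of transcripts that it rejects.

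A *capital process* is a function $V\ge0$ on finite transcripts such that
$$\sum_sp[s]\,V(t,p,s)\le V(t)$$
for every $t$ of length $n$ and every $p\in D_n$. It *covers* $A\subseteq\Omega$ *from* $t$ if $V\le1$ and $V$ is eventually equal to 1 along every member of $A$ that extends $t$. When $t=e$, I say simply that it covers $A$.

**Lemma 1.** *For a Borel test of level $\epsilon$ and any $\delta>0$, some capital process $V$ with $V(e)\le\epsilon+\delta$ covers $R$.*

The proof uses the following result.

**Choquet's Theorem** (Kechris 1995, Theorem 30.13). *Let $v$ be a monotone $[0,1]$-valued function on the subsets of a compact metrizable space. Suppose that $v$ is continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then $v(A)=\sup\{v(J):J\subseteq A\text{ compact}\}$ for every Borel set $A$.*

*Proof of Lemma 1.* Let $v_A(t)$ be the infimum of $V(t)$ over the processes that cover $A$ from $t$, and put $v(A)=v_A(e)$. A process that covers $A$ from $t$ also covers it from the successors of $t$, so $v_A$ is a capital process. The function $v$ is monotone. It is countably subadditive, as one sees from $\min\{1,\sum_iV_i\}$. To *stop* a capital process is to set it equal to 1 from the first time it is at least 1. The result is again a capital process.

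Let $A_k\uparrow A$ and $0<a<1$. Then $u=\sup_kv_{A_k}$ is a capital process. Stopping $u/a$ covers all transcripts along which $u$ reaches $a$. The rest of $A$ is contained in the union of the sets
$$A_k'=\{\omega\in A_k: v_{A_k}(t)<a\text{ for every initial segment }t\text{ of }\omega\}.$$
Fix $k$, put $\beta=\sup_tv_{A'_k}(t)\le a$, and let $\beta<\beta'<1$. If no member of $A'_k$ extends $t$, then $v_{A_k'}(t)=0$. Otherwise some $V$ with $V(t)<a$ covers $A_k'$ from $t$. Follow $\beta'V$ until the first extension $t'$ of $t$ at which $V=1$. There, switch to a process that covers $A_k'$ from $t'$ and starts below $\beta'$. This shows that $v_{A_k'}(t)\le a\beta'$. Hence $\beta\le a\beta$, so $\beta=0$. It follows that $v(A)\le\sup_kv(A_k)/a$, and letting $a\uparrow1$ gives the first continuity property.

If $V$ covers the intersection of a decreasing sequence of compact sets, then the stopped process covers an open neighborhood of that intersection. It therefore covers some set in the sequence. This gives the second continuity property.

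It remains to show that $v(J)\le\epsilon$ for every compact $J\subseteq R$. Let $J_n$ be the set of infinite transcripts that agree with a member of $J$ for $n$ periods. For a rule $f$ with values in the sets $D_i$, regard $\mu_f$ as a measure on $\Omega$. Backward induction gives such a rule $f_n$ that maximizes $\mu_f(J_n)$. The value function of this problem is a capital process that covers $J$, so $\mu_{f_n}(J_n)\ge v(J)$. Since the sets $D_i$ are finite, a subsequence of $(f_n)$ is eventually constant at every history. Its limit $f$ satisfies $\mu_f(J_k)\ge v(J)$ for every $k$. Thus $v(J)\le\mu_f(J)\le\epsilon$. ∎

**Lemma 2.** *Let $V$ be a capital process, and let $M_n$ be its maximum over transcripts of length $n+1$. For every $t$ of length $n$ there is a lottery $\lambda_t$ on $D_n$ such that*
$$\sum_p\lambda_t[p]\,V(t,p,s)\le V(t)+\delta_nM_n\qquad\text{for every }s\in S.$$

*Proof.* For $q\in\Delta(S)$, a nearest $p\in D_n$ satisfies $\sum_sq[s]V(t,p,s)\le V(t)+\delta_nM_n$. Apply the minimax theorem. ∎

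**Lemma 3.** *Let $D$ and $I$ be nonempty finite sets, and let $x_1,\dots,x_K:D\times I\to\mathbb R$. Among the profiles $(\lambda_1,\dots,\lambda_K)$ of lotteries on $D$ that minimize*
$$\max_{s\in I}\ \sum_{i}\sum_p\lambda_i[p]\,x_i(p,s),$$
*there is one whose supports have at most $K+|I|-1$ points in total.*

*Proof.* Add a constant to make all the $x_i$ positive. The problem is to minimize $z$ over nonnegative variables $\lambda_i[p]$, $y_s$, and $z$, subject to the $K+|I|$ equations
$$\sum_p\lambda_i[p]=1,\qquad \sum_{i,p}\lambda_i[p]x_i(p,s)+y_s=z .$$
A basic optimal solution has at most $K+|I|$ nonzero variables, and $z$ is one of them. ∎

### The splitting step

Suppose that after some history the expert is in one of $K$ states, and that state $i$ has probability $q_i$ and transcript $t_i$. Let $F$ be a function on transcripts. Suppose that each state has a lottery under which the expectation of $F$ rises by at most $\zeta$, whatever the next outcome.

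Apply Lemma 3 to $x_i(p,s)=q_iF(t_i,p,s)$. It gives lotteries under which the overall expectation of $F$ still rises by at most $\zeta$ for every outcome, while the number of states rises by at most $d-1$. In particular, at most $d-1$ of the states randomize, however large $K$ is. I call this the *splitting step for $F$*.

## 5. Proof of Theorem 1

Put $\rho_n=\delta_n+(d-1)2^{-b(n)}$. I first show that for every capital process $V$ there is a $b$-scheme such that
$$\mathbb E\,V(t_r(h))\le V(e)+\sum_{i<n}M_i\rho_i\qquad\text{for every }n\text{ and }h\in S^n. \tag{2}$$
Here $t_r(h)$ is the transcript that $f_r$ produces along $h$, and the expectation is over the seed.

Suppose the scheme is defined at all histories shorter than $n$, and let $h\in S^n$. Take as states the $2^{b(n)}$ equally likely values of the first $b(n)$ tosses. Each of them determines $t_r(h)$. By Lemma 2, the splitting step for $V$ applies with $\zeta=\delta_nM_n$. In each of the at most $d-1$ states that randomize, replace the lottery by an arbitrary member of $D_n$. For every outcome, this raises the expectation of $V$ by at most $(d-1)2^{-b(n)}M_n$. Each state now has a single prediction, which defines $f_r(h)$. This proves (2) by induction.

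For part (i), take $\sum_n\delta_n\le\delta/2$, and let $V$ cover $R$ with $V(e)\le\epsilon+\delta/2$. Then $M_n\le1$. If $f_r$ fails over $s$, then $V(t_r(s|_n))\to1$. The bound follows from (2) and Fatou's lemma.

For part (ii), take $\delta_n=2^{-n}$, so that $\sum_n\rho_n<\infty$. The members of each $D_i$ are strictly positive. Hence there are constants $C_n$ such that $V(t)\le C_nV(e)$ for every capital process $V$ and every $t$ of length $n+1$. By Lemma 1 and dominated convergence, for each $j\ge1$ there is a process $V_j$ that covers $R$ and satisfies
$$V_j(e)\le2^{-j},\qquad \sum_n\rho_n\min\{1,C_nV_j(e)\}\le2^{-j}.$$
The sum $V=\sum_jV_j$ is a finite capital process that tends to infinity along every member of $R$. For this process, the right side of (2) is at most 2. By Fatou's lemma, the probability of failure is zero over every realization. ∎

## 6. Proof of Theorem 2

Nature can contradict a given prediction rule whenever she likes. To reach the exact threshold she must obtain significant evidence against a rule in a bounded number of periods on average. This leaves no time to tell the test which rule is under attack. The test below lets the rules sort themselves, through their own predictions.

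### The test

Call two of the outcomes 0 and 1. The *underdog* of a prediction $p$ is 0 if $p[0]\le p[1]$, and is 1 otherwise. Period $n$ is an *upset* if $s_n$ is the underdog of $p_n$.

A *trial* is a finite string of outcomes, defined recursively. The one-letter string $0$ is the *empty trial*. A trial of *size* $L\ge1$ is a string
$$1^L\,0\;x\;W_1\cdots W_L ,$$
where $x\in S^L$ is its *evidence* and the *subtrials* $W_1,\dots,W_L$ are trials. Outside the evidence, every outcome other than 1 is read as 0. By induction,
$$\text{length of }W=1+3\times(\text{sum of the sizes of all nonempty trials in }W), \tag{3}$$
where $W$ itself is included in the sum.

Read from left to right, a realization splits uniquely into consecutive *top-level* trials, one of which may go on forever. The role of each period in this parsing is determined by the earlier outcomes.

The expert is *called* to every top-level trial. When he is called to a trial of size $L\ge1$, he receives an *allowance* of $2^{-L}$, and one of two things happens.

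- If all $L$ evidence periods are upsets, he is *caught*, and he is called to none of the subtrials.
- Otherwise he is called to $W_i$ alone, where $i$ is the position of the first evidence period that is not an upset.

His *score* is the number of times he has been caught, minus twice his total allowance. It is updated at the end of the evidence of each trial to which he is called. The test $T^*$ rejects if the score is unbounded above. The test $T^*_\epsilon$ rejects as soon as the score reaches $\log(1/\epsilon)$. Both are Borel, and $T^*_\epsilon$ rejects whenever $T^*$ does.

**Lemma 4.** *The test $T^*$ has level 0, and $T_\epsilon^*$ has level $\epsilon$.*

*Proof.* Under $\mu_f$, an upset for $f$ has conditional probability at most $1/2$. When the evidence of a trial begins, the history determines its size $L$ and whether $f$ is called to it. If $f$ is called, it is caught with conditional probability at most $y=2^{-L}$. Let $Z_k$ be the score after its $k$th update, held constant if there are no further updates. Since $(1+y)4^{-y}\le1$, the sequence $2^{Z_k}$ is a nonnegative supermartingale that starts at 1. Both claims follow from the maximal inequality. ∎

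### Catching a set of rules

In the next two lemmas, what happens in a trial includes what happens in its subtrials.

**Lemma 5.** *Let $\nu$ be a finite Borel measure on a set $G$ of prediction rules, let $h$ be a history, and let $c\ge1$ be an integer. There is a trial $W$ of length at most $1+6(c+1)\nu(G)$ such that, if $W$ follows $h$ and a rule $f\in G$ is called to it, then:*

*(a) the total allowance of $f$ in $W$ is at most $2^{1-c}$;*

*(b) either $f$ is caught in $W$, or the rules in $G$ that make the same predictions as $f$ throughout $W$ have measure less than 1.*

*Proof.* If $\nu(G)<1$, use the empty trial. Otherwise call $j=\lfloor\log\nu(G)\rfloor$ the *rank* of $G$, and open a trial of size $L=j+c$. In each evidence period, consider the rules in $G$ for which all the earlier periods of this evidence were upsets. Choose the outcome in $\{0,1\}$ that is the underdog for at least half of them, by measure.

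Let $G_i$ be the set of rules in $G$ that are then called to the $i$th subtrial. By the choice of outcomes, $\nu(G_i)\le\nu(G)/2$. Construct $W_1,\dots,W_L$ in order, applying the same procedure to $G_i$ at the history where $W_i$ begins.

Ranks strictly decrease along the recursion, so it terminates. A rule belongs to at most one set of each rank, so its allowance is at most $\sum_{j\ge0}2^{-j-c}=2^{1-c}$. A rule that is never caught ends in a set of measure less than 1, and this set contains every rule in $G$ that makes the same predictions.

The sets of rank $j$ are disjoint, so there are at most $2^{-j}\nu(G)$ of them. The sizes of the trials therefore sum to at most
$$\nu(G)\sum_{j\ge0}(j+c)2^{-j}=2(c+1)\nu(G).$$
The bound on the length follows from (3). ∎

For a finite set $G$, take $\nu$ to be the counting measure and $c=3$. I call the resulting trial a *closing trial* for $G$. It has length at most $1+24|G|$, catches every rule in $G$, and gives each an allowance of at most $1/4$.

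There may be too many rules to catch in the time available. The next lemma catches some of them while giving almost no allowance to the others.

**Lemma 6.** *Let $k\ge11$, let $G$ be a set of $K\le4^k$ rules, and let $h$ be a history. There is a nonempty list of at most $\max\{1,300K/2^k\}$ trials, each of length at most $2^k$, with the following properties when they follow $h$ and the rules in $G$ are called.*

*(a) Every rule in $G$ is caught in at least one trial of the list.*

*(b) In each trial of the list, the score of a rule in $G$ changes by at least $\frac12-4k2^{-k}$ if it is caught, and by at least $-4k2^{-k}$ otherwise.*

*Proof.* Put $B=2^k/100$. Call a set of rules *large* if it has more than $B$ members, and *small* otherwise. If $G$ is small, a single closing trial will do.

If $G$ is large, open a trial of size $k$ and choose its evidence $x$ by majority, as in Lemma 5. This gives sets $G_1,\dots,G_k$, each with at most $|G|/2$ members. Group the small ones greedily into *batches*, so that every batch contains at most $2B$ rules and all but one contain more than $B$. Form at least one batch, even if it is empty. The list has two kinds of entries.

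- For each batch, list $1^k0\,x\,W_1\cdots W_k$. If $G_i$ belongs to the batch, $W_i$ is a closing trial for $G_i$ at the history where $W_i$ begins. Otherwise $W_i$ is empty.
- For each large $G_i$, apply the same construction to $G_i$ at the history $h\,1^k0\,x\,0^{i-1}$. For each trial $W'$ that it produces, list $1^k0\,x\,0^{i-1}W'0^{k-i}$.

A rule in $G$ is caught in $x$, or belongs to a batch, or belongs to a large $G_i$. So (a) follows by induction.

The list has one entry for each batch formed in the recursion. Sizes at least halve at each step, so the large sets with size in $(2^jB,2^{j+1}B]$ are disjoint. Summing over $j\ge0$, there are at most $2K/B$ large sets, and each contributes at most one batch with $B$ or fewer rules. All batches are disjoint, so at most $K/B$ of them contain more than $B$ rules. Thus the list has at most $3K/B=300K/2^k$ entries.

Each entry consists of at most $2k$ nested trials of size $k$, together with closing trials for at most $2B$ rules. By (3) its length is at most $1+6k^2+48B$, which is at most $2^k$ for $k\ge11$. The nested trials give a rule an allowance of at most $2k2^{-k}$. It receives more only if it is called to a closing trial, where it is caught and receives at most $1/4$. This proves (b). ∎

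### Completing the proof

Let *phase* $k$ consist of the periods $2^k\le n<2^{k+1}$, and put $K_k=K(2^{k+1})$. Since $K$ is nondecreasing, $\sum_n1/K(n)=\infty$ implies $\sum_k2^k/K_k=\infty$. Call phase $k$ *active* if $k\ge11$ and $K_k\le4^k$. The other phases contribute a finite amount to the last series, so it diverges over the active phases.

Define $\mu$ as follows. Outside the active phases, all outcomes are 0. At the start of an active phase $k$, apply Lemma 6 to $K_k$ rules that represent the restrictions of members of $\mathcal F$ to histories of length at most $2^{k+1}$. Play a trial drawn uniformly from the list, and fill the rest of the phase with zeros. Every phase then begins with a new top-level trial.

Fix $f\in\mathcal F$. Given the past, $f$ is caught in active phase $k$ with probability at least $\min\{1,2^k/(300K_k)\}$. These numbers have an infinite sum, so almost surely $f$ is caught in infinitely many phases. By Lemma 6(b), its score then tends to infinity. This proves (i).

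For (ii), let $\xi$ be concentrated on $\mathcal F$, and let $E$ be the set of realizations over which $\xi$-almost every rule fails $T^*$. For each integer $z$, the $\xi$-probability that the score ever exceeds $z$ is a lower semicontinuous function of the realization. The set $E$ is where all these functions equal 1, so it is a $G_\delta$ set.

Any history can be extended by zeros to a string of complete trials whose length is a power of 2. Start the construction of $\mu$ from that point. By (i) and Fubini's theorem, $E$ contains an extension of the history. Thus $E$ is a dense $G_\delta$ set, and its complement is meager.

Both conclusions carry over to $T^*_\epsilon$, which rejects whenever $T^*$ does. ∎

## 7. Proof of Theorem 3

Put $N=(d-1)m+1$. Summing $|\gamma_i|$ over blocks, and using the monotonicity of $b$ for the converse, one sees that condition (1) is equivalent to the existence of a nonnegative square-summable sequence $\gamma$ such that
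$$b(jm)\ge j\log N-(\gamma_0+\dots+\gamma_j)\qquad\text{for every }j. \tag{4}$$

### 7.1 Sufficiency

Let $0<\delta<1$. I obtain a failure probability of at most $\epsilon+6\delta$, which is enough. I first construct a strategy that uses arbitrary lotteries, and then simulate it with coins.

**Two potentials.** Take $\sum_n\delta_n\le\delta$, and let $V$ cover $R$ with $V(e)\le\epsilon+\delta$. For $t$ of length $n$ put
$$\hat V(t)=\min\Big\{1,\ V(t)+\sum_{i\ge n}\delta_i\Big\}.$$
By Lemmas 2 and 3, every $t$ has a lottery $\lambda_t$ with at most $d$ points such that $\mathbb E_{\lambda_t}\hat V(t,p,s)\le\hat V(t)$ for all $s$.

Let $\phi(x)=x+\delta x(1-x)$ and $F=\phi\circ\hat V$. On $[0,1]$ the function $\phi$ is increasing, concave, and 2-Lipschitz, and $\mathbb E\phi(X)=\phi(\mathbb EX)-\delta\operatorname{Var}X$. Hence
$$\mathbb E_{\lambda_t}F(t,p,s)\le F(t)-\delta\operatorname{Var}_{\lambda_t}\hat V(t,p,s)\qquad\text{for every }s. \tag{5}$$
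The variance term will pay for the tosses that the expert saves.

Put $\kappa=1/(8N)$. Define $\theta_j=0$ for $j<j_0$, and $2\kappa\theta_j=\gamma_j+2/(j+1)$ for $j\ge j_0$. Choose $j_0$ so large that all $\theta_j\le1/2$ and $8N\sum_j\theta_j^2\le\delta^2$. Let
$$w_j=\delta\prod_{i<j}(1-\kappa\theta_i)^{-1}.$$
Since $w_j^2\ge\delta^2\exp(2\kappa\sum_{i<j}\theta_i)$ and $\gamma$ is bounded, there is a constant $C$, independent of the test, such that
$$w_j^2\ge C^{-1}(j+1)^2\,2^{\gamma_0+\dots+\gamma_j}. \tag{6}$$

The strategy will assign a lottery to each transcript that it can reach. Let $\pi(t)$ be the product of the probabilities that these lotteries give to the predictions in $t$. For $t$ of length $jm$, put
$$\Psi(t)=w_j\big(N^j\pi(t)\big)^{-1/2}.$$

**Play within a block.** At the start $t$ of block $j$, the expert uses a lottery $\sigma$ with at most $d$ points, chosen below. In the remaining $m-1$ periods he uses the splitting step for $F$, with $\zeta=0$. The states are the continuations of $t$ that are possible given the outcomes so far.

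Fix the outcomes $x=(x_0,\dots,x_{m-1})$ of the block. The transcript $t'$ at its end takes at most $d+(m-1)(d-1)=N$ values. List their conditional probabilities as $q_1,\dots,q_N$, adding zeros if necessary. Then
$$\mathbb EF(t')\le\mathbb E_\sigma F(t,p,x_0),\qquad \mathbb E\Psi(t')=\frac{a}{1-\kappa\theta_j}\,\Psi(t),$$
where
$$a=\sum_i\sqrt{q_i/N}=1-\frac12\sum_i\Big(\sqrt{q_i}-\sqrt{1/N}\Big)^2\le1 .$$
Call $\sigma$ *lopsided* if it has fewer than $d$ points or has a point of weight at most $1/(4N)$. In that case some $q_i\le1/(4N)$, whatever $x$ is, and so $a\le1-\kappa$.

I claim that $\sigma$ can be chosen so that, for every $x$,
$$\mathbb E\big[F(t')+\Psi(t')\big]\le F(t)+\Psi(t)+8N\theta_j^2/\delta. \tag{7}$$
If $\lambda_t$ is lopsided, take $\sigma=\lambda_t$. Otherwise let $s^*$ minimize the variance in (5), and write the minimum as $v^2$ with $v\ge0$. With $\sigma=\lambda_t$, the left side of (7) is at most
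$$F(t)-\delta v^2+\frac{1}{1-\kappa\theta_j}\Psi(t). \tag{8}$$

For an alternative, apply Lemma 3 with $K=1$, with $D$ the support of $\lambda_t$, and with $I=S\setminus\{s^*\}$. It gives a lottery $\lambda'$ with at most $d-1$ points such that $\mathbb E_{\lambda'}\hat V(t,p,s)\le\hat V(t)$ for $s\ne s^*$. Every point $p$ of $\lambda_t$ has weight above $1/(4N)$, so $\hat V(t,p,s^*)\le\hat V(t)+2\sqrt N\,v$. With $\sigma=\lambda'$, the left side of (7) is therefore at most
$$F(t)+4\sqrt N\,v+\frac{1-\kappa}{1-\kappa\theta_j}\Psi(t). \tag{9}$$

Neither (8) nor (9) depends on $x$. Their average, with weights $1-\theta_j$ and $\theta_j$, is at most
$$F(t)+\Psi(t)-\tfrac12\delta v^2+4\sqrt N\,\theta_jv\ \le\ F(t)+\Psi(t)+8N\theta_j^2/\delta .$$
So one of the two lotteries satisfies (7). Choosing between them requires no randomization.

Fix an $m$-reaction rule, and let $t_j$ be the transcript at the start of block $j$. By (7),
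$$F(t_j)+\Psi(t_j)+\frac{8N}\delta\sum_{i\ge j}\theta_i^2$$
is a nonnegative supermartingale. Its initial value is at most $\epsilon+5\delta$, so it reaches 1 with at most this probability. If it never reaches 1, the expert passes and $\Psi(t_j)<1$ for every $j$.

**Simulation with coins.** Let $U\in[0,1]$ be the uniform variable whose binary digits are the tosses. Attach the interval $[0,1)$ to $e$. Given the interval attached to $t$, divide it into half-open subintervals in proportion to the lottery at $t$, and attach the subinterval of $p$ to $(t,p,s)$ for every $s$. The interval of $t$ has length $\pi(t)$. Always choosing the prediction whose subinterval contains $U$ implements the strategy above.

The $(b+c)$-scheme does the same, except that in period $n$ it truncates $U$ to $b(n)+c$ digits. If the truncated number lies in none of the current subintervals, it uses a fixed prediction from then on.

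The scheme can first depart from the exact strategy in block $j$ only if $U$ is within $2^{-b(jm)-c}$ to the right of the left endpoint of one of the at most $mN$ subintervals used in that block. Given $t_j$, the outcomes of the block are determined and $U$ is uniform on an interval of length $\pi(t_j)$. If $\Psi(t_j)<1$, then $\pi(t_j)>w_j^2N^{-j}$. By (4) and (6), the conditional probability that $U$ is so close to an endpoint is then at most
$$mN\,2^{-b(jm)-c}\,N^jw_j^{-2}\ \le\ mNC\,2^{-c}(j+1)^{-2}.$$
Choose $c$ so that these bounds sum to at most $\delta$. The scheme fails with probability at most $\epsilon+6\delta$. ∎

### 7.2 Necessity

**Weights.** Let $Y$ be the set of nonnegative sequences $y$ such that
$$y_0+\dots+y_j\ge j\log N-b(jm)\qquad\text{for every }j.$$
By assumption, no member of $Y$ is square-summable. I claim that there is a nonnegative square-summable $\eta$ such that
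$$\sum_j\eta_jy_j=\infty\qquad\text{for every }y\in Y. \tag{10}$$

Let $y^k$ be the point of least Euclidean norm in the closed convex subset of $\mathbb R_+^{k+1}$ defined by the constraints for $j\le k$. Extend it by zeros. The norms $\|y^k\|$ are unbounded, for otherwise a coordinatewise limit point would be a square-summable member of $Y$. The minimality of $y^k$ gives $\langle y^k,y\rangle\ge\|y^k\|^2$ for every $y\in Y$. Choose $k_i$ with $\|y^{k_i}\|\ge2^i$. Then $\eta=\sum_i2^{-i}y^{k_i}/\|y^{k_i}\|$ satisfies (10).

**The test.** Number the periods of a block $i=0,\dots,m-1$. For $0\le i\le m$ put $N_i=(d-1)(m-i)+1$, so that $N_0=N$ and $N_m=1$. Define $\alpha_i\in\Delta(S)$ by
$$\alpha_i[0]=N_{i+1}/N_i,\qquad\alpha_i[a]=1/N_i\quad(a\ne0).$$
The *label* $g_i$ of the prediction $p$ made in period $i$ of the block is the outcome $a$ that minimizes $p[a]/\alpha_i[a]$, with ties broken in a fixed order. Thus $p[g_i]\le\alpha_i[g_i]$. Period $i$ is *live* if all the earlier labels in the block are 0.

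The *type* of the block records the position and value of its first nonzero label, or the fact that there is none. There are $N$ types. They would be equally likely if the labels were independent with laws $\alpha_i$.

If block $j$ has outcomes $x$, put
$$X_j=\sum_{i\text{ live}}\left(\frac{\mathbf 1\{x_i=g_i\}}{\alpha_i[g_i]}-1\right).$$
The test rejects if the partial sums of $\sum_j\eta_jX_j$ tend to $+\infty$. It is Borel.

The $X_j$ are uniformly bounded and $\eta$ is square-summable. So under any law of play, these partial sums differ from those of $\sum_j\eta_j\mathbb E[X_j\mid\text{earlier blocks}]$ by an almost surely convergent martingale. For a true expert the conditional expectations are nonpositive. Hence the test has level 0.

**The reaction rule.** Fix a $(b+c)$-scheme, and condition on the play before block $j$. For $x\in S^m$, let $\Phi(x)$ be the expectation of $X_j$ when the block has outcomes $x$. Nature chooses an $x$ that maximizes $\Phi$. This defines an $m$-reaction rule by induction on $j$. Let $u_j$ be the maximum. I show that if $u_j$ is small, the type must be nearly uniform.

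Given outcomes $x$, let $A_i$ be the probability that period $i$ is live, and let $Q_i(a)$ be the probability that it is live and has label $a$. Both depend only on $x|_i$. Then
$$\Phi(x)=\sum_iz_i(x|_i,x_i),\qquad\text{where}\quad z_i(x|_i,a)=\frac{Q_i(a)}{\alpha_i[a]}-A_i .$$
Note that $\sum_a\alpha_i[a]z_i(x|_i,a)=0$. Under the product measure $\alpha_0\otimes\dots\otimes\alpha_{m-1}$ on $S^m$, the function $\Phi$ therefore has mean zero, and its partial sums are its conditional expectations. Every point has measure at least $N^{-m}$. It follows that $u_j\ge0$, that $|\Phi|\le N^mu_j$, and that $|z_i|\le2N^mu_j$ everywhere.

Now $A_0=1$, $Q_i(a)=\alpha_i[a]\,(A_i+z_i(x|_i,a))$, and $A_{i+1}=Q_i(0)$. If all the $z_i$ vanished, every type would have probability $1/N$. By induction on $i$, every type has probability at most $1/N+2mN^mu_j$. The predictions determine the type. So any given sequence of predictions in block $j$ has conditional probability at most $(1+C'u_j)/N$, where $C'=2mN^{m+1}$.

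Against this reaction rule, the predictions in the first $j$ blocks are a function of $b(jm)+c$ tosses. Their realized value thus has probability at least $2^{-b(jm)-c}$. Comparing the two bounds, and using $\log(1+y)\le2y$, gives
$$c+2C'\sum_{i<j}u_i\ \ge\ j\log N-b(jm)\qquad\text{for every }j.$$
So the sequence $(2C'u_j)$, with $c$ added to its first term, belongs to $Y$ for every seed. By (10), $\sum_j\eta_ju_j=\infty$. Since $u_j$ is the conditional expectation of $X_j$, the scheme fails almost surely. ∎

## 8. Arbitrary lotteries and entropy

A budget bounds the number of tosses in the worst case. One may instead allow any distribution $\xi$ over prediction rules and measure the randomness of the predictions it produces along a fixed realization. Let
$$\pi_n(f,s)=\xi\big(\{f':f'(s|_i)=f(s|_i)\text{ for all }i<n\}\big),\qquad H_n(\xi,s)=\int-\log\pi_n(f,s)\,\xi(\mathrm df).$$
Thus $H_n(\xi,s)$ is the Shannon entropy, possibly infinite, of the first $n$ predictions along $s$.

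**Theorem 4.** *(i) For every Borel test of level $\epsilon$ and every $\delta>0$, there is a $\xi$ that fails with probability at most $\epsilon+\delta$ over each realization, and whose first $n$ predictions along each realization take at most $(d-1)n+1$ values. In particular, $H_n(\xi,s)\le\log((d-1)n+1)$.*

*(ii) For every $\xi$ there is a realization $s$ such that each rule $f$ that passes $T^*$ over $s$ satisfies $\pi_n(f,s)\le28(\log n)/n$ for all large $n$. Consequently,*
$$\liminf_{n\to\infty}\frac{H_n(\xi,s)}{\log n}\ \ge\ \xi\big(\{f:f\text{ passes }T^*\text{ over }s\}\big).$$

*Proof.* For (i), take $V$ as in the proof of Theorem 1(i). Start with one state, and use the splitting step for $V$ at every history, without rounding. After $n$ periods there are at most $(d-1)n+1$ states, and the expectation of $V$ is at most $\epsilon+\delta$. The interval construction of Section 7.1 turns these lotteries into a distribution over rules. Fatou's lemma bounds its probability of failure.

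For (ii), in each phase $k\ge3$ play the trial given by Lemma 5, with $G$ the set of all rules, $c=k$, and $\nu=2^k\xi/(7(k+1))$. Its length is at most $1+\frac672^k\le2^k$. Let all other outcomes be 0.

Every rule has a finite total allowance, so a rule that passes is caught only finitely often. By Lemma 5(b), such a rule satisfies $\pi_{2^{k+1}}(f,s)<7(k+1)2^{-k}$ for all large $k$. For $2^{k+1}\le n<2^{k+2}$, this gives $\pi_n(f,s)\le28(\log n)/n$. The entropy bound follows from Fatou's lemma. ∎

Part (i) does not conflict with Theorem 2. Its lotteries divide the seeds in a way that depends on the realization, so the number of distinct rules can be far larger than the number of prediction sequences along any one realization.

## 9. Conclusions

Against Borel tests of one-period predictions with finitely many outcomes, the randomness an ignorant expert needs depends on what nature sees. If nature never sees his predictions, he needs slightly more than $\log n$ tosses in $n$ periods, and the convergence of $\sum_n2^{-b(n)}$ is the exact condition. If nature sees them every $m$ periods, he needs $\log((d-1)m+1)$ tosses per disclosure, less a square-summable saving.

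These are the requirements for manipulating every test, and a particular test may demand much less. The schemes constructed here are also not claimed to be computable. For the inspector, the results show that a slow supply of coins is enough to defeat her when the data do not react to the forecasts. Below the threshold, one test protects her against every forecaster.
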